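# MAXIMUM MULTIFLOWS BY SWITCHING TWO PATHS AT A TIME

Claude

*Autonomous unpublished manuscript*

Let $G$ be a graph in which every node outside a set $T$ of terminals has even degree, and let $\mu$ be a rational metric on $T$. The value of a decomposition of $G$ into trails is the sum of the $\mu$-distances between the ends of its trails. A *switch* reconnects two trails at one node. We ask how much of the value must be given up when a maximum integer multiflow is to be reached by switches.

We show that nothing ever has to be given up if and only if $\mu$ is a submetric of a weighted frame whose 4-circuits have a common node; $K_{2,r}$ is an example. If the integer and fractional optima for $\mu$ coincide in all such graphs, then a loss of twelve times the diameter of $\mu$ is enough to pass between any two decompositions of any $G$. If the tight span of $\mu$ has dimension at least three, a loss linear in the size of $G$ can be unavoidable.

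## 1. Introduction

Let $\mu$ be a metric on a finite set $T$ of *terminals*, with positive distances between distinct elements, and let $\|\mu\|$ be its largest distance. By a *network* we mean an undirected graph $G=(V,E)$ with $V\supseteq T$, possibly with parallel edges, in which each *inner* node $x\in V-T$ has even degree.

An end of an edge is called a *port*. A *decomposition* $\mathcal D$ of $G$ is given by a pairing of the ports at each inner node; the pairs are its *transitions*. It partitions $E$ into *open* trails, which meet $T$ just at their two ends, and *closed* trails, which avoid $T$. Its *value* $\mathrm{val}(\mathcal D)$ is the sum of $\mu(st)$ over the open trails, where $s,t$ are the (possibly equal) ends. The largest value $\nu(G)$ is also the largest $\mu$-value of an integer multiflow, since any family of edge-disjoint $T$-paths can be completed to a decomposition. A decomposition of value $\nu(G)$ is *maximum*.

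Let $\nu^*(G)$ be the largest $\mu$-value of a fractional multiflow. By linear programming duality, it equals the least total edge length $\tau^*(G)$ over all *extensions* of $\mu$ to a semimetric on $V$. If each node is required to be at distance zero from $T$, the minimum is denoted by $\tau(G)$. Thus
$$\nu\le\nu^*=\tau^*\le\tau .$$
The metric $\mu$ is *minimizable* if $\tau=\tau^*$ for all networks. We call it *integral* if $\nu=\nu^*$ for all networks. Examples of integral metrics are the uniform metric [4, 19], nonnegative combinations of cut metrics no three of which cross pairwise [15, 18], and the path metric of $K_{2,r}$ [16].

A *switch* replaces two transitions at one node by another pairing of their four ports. Karzanov's algorithm for $K_{2,r}$ [12, Section 3] improves a decomposition by trying single switches that do not decrease the value. When none of them makes progress, it rearranges many paths at once by solving an auxiliary demand problem. This suggests two questions about an arbitrary $\mu$:

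(1.1) Can every decomposition be turned into a maximum one by switches none of which decreases the value?

(1.2) If not, how far must the value drop on the way?

We call $\mu$ *loss-free* if the answer to (1.1) is affirmative in all networks.

A *frame* is a connected bipartite graph $H$ which has no isometric circuit of length at least six and can be oriented so that opposite edges of each 4-circuit point the same way. Each 4-circuit then has one source and, opposite to it, one sink. A *weighted frame* has positive edge lengths $\ell$ which agree on opposite edges of each 4-circuit. Its path metric is denoted by $\mathrm d^{H,\ell}$, and its shortest paths are the same as those for unit lengths [1].

**Theorem 1.1** [3, 14]. *A metric is minimizable if and only if it is the path metric of a weighted frame.*

Our first result answers (1.1).

**Theorem 1.2.** *A rational metric is loss-free if and only if it is a submetric of $\mathrm d^{H,\ell}$ for a weighted frame in which some node lies on all 4-circuits. The path metric of a weighted frame is loss-free if and only if this frame itself has such a node.*

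So single switches do suffice for $K_{2,r}$. They do not for the grid consisting of three squares in a row, although its metric is integral. Our main result says that integrality nevertheless keeps the loss bounded, with a constant that depends on neither the network nor the number of terminals.

**Theorem 1.3.** *Let $\mu$ be a rational integral metric. Any two decompositions $\mathcal D,\mathcal D'$ of a network are connected by a sequence of switches along which the value is at least*
$$\min\{\mathrm{val}(\mathcal D),\mathrm{val}(\mathcal D')\}-12\|\mu\| .$$

No such bound exists for general metrics. The *tight span* of $\mu$ [5, 10] is the polyhedral complex of minimal vectors $\eta\in\mathbb R^T$ satisfying $\eta(s)+\eta(t)\ge\mu(st)$ for all $s,t\in T$.

**Theorem 1.4.** *Let the tight span of $\mu$ have dimension at least three. Then there are $\varepsilon>0$ and arbitrarily large networks, each with a decomposition $\mathcal D$, such that every sequence of switches from $\mathcal D$ to a maximum decomposition passes through a value of at most $\mathrm{val}(\mathcal D)-\varepsilon|E|$.*

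Switches go back to Kotzig's work on Euler tours [17], and they are a standard tool for particular multiflow problems [4, 9, 18]. For the uniform metric and $K_{2,r}$, loss-freeness is close to what is implicit in [4, 12, 18]; a fractional counterpart for $K_{2,r}$ is [12, Lemma 2.1]. Proofs of integrality by splitting off, as in [16, 19], do not control the value along a sequence of switches from a given decomposition. A different reconfiguration problem, in which one of several disjoint paths is rerouted at a time, is studied in [11]. We know of no earlier classification for (1.1) or bounds for (1.2). We borrow two tools: the idea of splitting a node at which all three pairings are feasible [12, Statement 3.1], and Hirai's optimality criterion for 0-extensions [8].

Section 2 describes the local structure of frames. Section 3 proves the sufficiency in Theorem 1.2. Sections 4 and 5 prove Theorem 1.3 for weighted frames, and Section 6 reduces the general case to this one. Section 7 contains the lower bounds, and Section 8 lists what remains open.

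A *$k$-node* is an inner node of degree $k$. To *split* a 4-node according to a pairing is to replace it by two 2-nodes, one for each pair. In Sections 3–5 we assume that all inner nodes are 2- or 4-nodes. To justify this, replace a node $x$ of degree $2k$ by $2k$ parallel wires, whose left ends are the ports of $x$ and whose right ends are joined in pairs. Let neighbouring wires meet at 4-nodes, following a sequence of adjacent transpositions from which every permutation is obtained as a subsequence. Every pairing at $x$ is then induced by pairings at the new nodes, and a switch at a new node induces at most one switch at $x$.

## 2. Flats in a frame

Let $H$ be a frame, and let $d$ be its path metric for unit lengths. For nodes $v,a$, let $F_v(a)$ be the set of neighbours of $v$ that are closer to $a$ than $v$ is. Any three nodes of $H$ have a median [2]. Therefore,

(2.1) two distinct elements of $F_v(a)$ have a common neighbour $z$ with $d(z,a)=d(v,a)-2$.

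The neighbours of $v$ are called the *points* at $v$. A *line* at $v$ is a set $F_v(z)$ with $d(v,z)=2$ that has at least two points. The *flats* at $v$ are the empty set, the single points and the lines; their *ranks* $\mathrm{rk}$ are 0, 1 and 2.

**Statement 2.1.** *Two lines with two common points coincide. Three pairwise collinear points lie on one line. Each $F_v(a)$ is a flat.*

**Proof.** In an oriented $K_{2,3}$, the two nodes of the smaller part are the source and sink of each 4-circuit. Let $F_v(z)$ and $F_v(z')$, $z\ne z'$, be lines sharing $p,p'$. If $F_v(z)$ had a third point, the circuit $vpzp'$ would lie both in a $K_{2,3}$ with smaller part $\{v,z\}$ and in one with smaller part $\{p,p'\}$, which is impossible. By symmetry, both lines equal $\{p,p'\}$.

Let $p_i,p_j\in F_v(z_{ij})$ for $1\le i<j\le3$, where the $z_{ij}$ are distinct and at distance two from $v$. These six nodes form a circuit. It is not isometric, so some $z_{ij}$ is adjacent to all three points.

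By (2.1), any two points of $F_v(a)$ lie on a line contained in $F_v(a)$. This gives the last assertion. ∎

It follows that intersections of flats are flats. Also, for a point $p$ and a flat $A$, at most one line through $p$ meets $A-p$.

In a weighted frame, put $\ell(\emptyset)=0$, $\ell(\{p\})=\ell(vp)$, and $\ell(A)=\ell(vp)+\ell(vp')$ for a line $A$ with distinct points $p,p'$. This is well defined, because all points of a line with at least three points have the same weight. For unit lengths, $\ell$ is the rank. By inspection,
$$\ell(A\cap B)+\ell(A\cap C)\le\ell(A)+\ell(A\cap B\cap C).\tag{2.2}$$

For flats $A_1,\dots,A_4$ at one node, the *cost* of the pairing $ij|kl$ is $\ell(A_i\cap A_j)+\ell(A_k\cap A_l)$. Let $c_j$ be the cost of the pairing that joins 1 with $j$.

**Statement 2.2.** *Let $p\in A_1\cap A_2$. Then:*

(i) $\min\{c_3,c_4\}\le c_2$;

(ii) *if $p\notin A_3\cup A_4$, then either $\min\{c_3,c_4\}<c_2$ or $c_2=c_3=c_4$.*

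**Proof.** Let $p\notin A_3\cup A_4$. If $A_1=A_2$, then $c_3=c_4\le c_2$ by (2.2). Otherwise each of $A_3,A_4$ meets at most one of $A_1,A_2$. So $\min\{c_3,c_4\}=0$ unless both meet the same one, say $A_1$, in points $r,r'$. If $r=r'$, then $c_3=\ell(\{r\})<c_2$. If $r\ne r'$, then $A_1$ has at least three points, and $c_3=c_4=\ell(\{p\})\le c_2$. This proves (ii).

For (i), we may now assume that at least three of the flats contain $p$. Let $\Lambda_i$ be the line through $p$ that meets $A_i-p$, if there is one. Then $\ell(A_i\cap A_j)$ has a term $\ell(\{p\})$ if both flats contain $p$, and a term $\ell(\Lambda_i)-\ell(\{p\})$ if $\Lambda_i=\Lambda_j$. The terms of the first kind contribute equally to all pairings. So do those of the second kind if at least three $\Lambda_i$ coincide; otherwise they contribute to at most one pairing. Hence the least cost is attained at least twice. ∎

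For adjacent $v,w$, define the *transport* of a flat $A$ at $v$ by
$$\theta_{vw}(A)=\{v\}\cup\{p' : p'\text{ is adjacent to }w\text{ and to a point of }A-w\},$$
and let $\theta_{vv}$ be the identity. The map $\theta_{vw}$ is monotone. It yields a flat at $w$: this is $\{v\}$ unless some line $F_v(z)$ through $w$ meets $A-w$, and then it is the line through $v$ and $z$. From (2.1) we obtain

(2.3) if $w\notin F_v(a)$, then $\theta_{vw}(F_v(a))=F_w(a)$.

Write $[\,\cdot\,]$ for the truth value, 0 or 1. For flats $A$ at $v$ and $B$ at $w$,
$$\mathrm{rk}(A\cap\theta_{wv}B)+[v\in B]=\mathrm{rk}(\theta_{vw}A\cap B)+[w\in A].\tag{2.4}$$
Indeed, for $v\ne w$ both sides equal $[w\in A]+[v\in B]+[\text{an edge joins }A-w\text{ and }B-v]$.

Consider a walk $W=v_0\dots v_k$ in which consecutive nodes are equal or adjacent. Let $A_i$ be the flat at $v_i$ obtained by transporting $\emptyset$ from $v_0$ along $W$, and let $B_i$ be obtained in the same way from $v_k$. Let $\kappa(W)$ be the number of indices $i$ with $v_{i+1}\in A_i$. By (2.3), $\kappa(W)=0$ if and only if $W$ is a shortest walk, apart from repeated nodes. By (2.4), the number $\kappa(v_0\dots v_i)+\kappa(v_k\dots v_i)+\mathrm{rk}(A_i\cap B_i)$ does not depend on $i$. Hence $\kappa$ does not depend on the direction of the walk, and
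$$\kappa(W)=\kappa(v_0\dots v_i)+\kappa(v_i\dots v_k)+\mathrm{rk}(A_i\cap B_i).\tag{2.5}$$

## 3. Switching without loss

In this section $\mu=\mathrm d^{H,\ell}$, and a node $o$ lies on all 4-circuits of $H$. We show that $\mu$, and hence each of its submetrics, is loss-free.

By (2.1), the 4-circuits generate the cycle space. So $H$ consists of $o$, its neighbours, one node for each line at $o$, and trees hanging from these nodes other than $o$. Taking medians with $o$, we get
$$\mu(ab)=\mu(ao)+\mu(ob)-2g(ab),\tag{3.1}$$
where $g(ab)$ is $\ell(F_o(a)\cap F_o(b))$ plus the total length of the tree edges that separate both $a$ and $b$ from $o$. All nodes of one hanging tree have the same nonempty flat $F_o(\cdot)$.

Fix a point $p$ at $o$, and let $X=\{a:p\in F_o(a)\}$. Suppose that an $s$–$t$ trail with $s,t\in X$ meets another trail, with ends $a,b$, at a 4-node. Then:

(3.2) at least one of the two switches at this node does not decrease the value;

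(3.3) if $a,b\notin X$, then either one of them increases the value or neither decreases it.

Property (3.3) follows from Statement 2.2(ii), since no hanging tree meets both $X$ and its complement.

For (3.2), count the ends $s,t,a,b$ beyond each tree edge. An edge contributes equally to the three pairings unless this number is two. If it is never two, apply Statement 2.2(i). If two ends lie beyond some edge, they have the same flat. So the two pairings that separate them have equal cost, which by (2.2) is at most the cost of the third. Moreover, every edge with exactly two ends beyond it contributes to the third pairing only. Thus the best value is attained at least twice.

Suppose that $\mu$ is not loss-free. Take a counterexample $G$ with the fewest 4-nodes, and suppress its 2-nodes. Among the decompositions from which no maximum one can be reached without loss, choose $\mathcal D_0$ of largest value. Let $\mathcal R$ be the set of decompositions reachable from $\mathcal D_0$ by switches that preserve the value. No member of $\mathcal R$ admits a switch that increases the value. Also,

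(3.4) no member of $\mathcal R$ has the same pairing at a 4-node as a maximum decomposition,

for otherwise we could split this node and use the minimality of $G$.

Fix a maximum decomposition $\mathcal D^*$. If a 4-node lies on a closed trail, or twice on one trail, its three pairings give the same value. By (3.4), this happens neither in $\mathcal R$ nor in $\mathcal D^*$.

**Statement 3.1.** *No trail of $\mathcal D_0$ with both ends in $X$ contains a 4-node.*

**Proof.** Suppose that one does, and put a token on it at such a node. Direct the trails of $\mathcal D^*$ so that each trail with exactly one end in $X$ starts at that end. Call this the *target* orientation.

We move the token and change the decomposition within $\mathcal R$, keeping the token on a trail with both ends in $X$. We also maintain a *current* orientation. In it, the trail of the token is directed away from the token, each other trail with an end in $X$ is directed towards such an end, and the remaining trails are undirected.

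Let the token be at $z$. By (3.2), two pairings at $z$ give members of $\mathcal R$. By (3.4), the third is that of $\mathcal D^*$, and it does not. So (3.3) shows that the second trail through $z$ has an end in $X$. Hence three edges currently leave $z$ and one enters it.

Two of the leaving edges form a transition of $\mathcal D^*$, so one of them, $e$, leaves $z$ in both orientations. Of the two available pairings, take the one that does not pair $e$ with the entering edge, and put the token on the transition containing $e$. The current orientation still has the required form.

The other end of $e$ is not a terminal. Otherwise it belongs to $X$, and the trail of $\mathcal D^*$ ending with $e$ has both ends in $X$. Then (3.2) gives a second maximum decomposition with a different pairing at $z$, contrary to (3.4).

So we can move the token along $e$ and reverse $e$ in the current orientation. This decreases the number of edges on which the two orientations agree. As the step can be repeated forever, we have a contradiction. ∎

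This holds for every $p$. Therefore each trail of $\mathcal D_0$ with $g>0$ is a single edge, and so belongs to every decomposition. By (3.1), $\mathcal D_0$ is maximum. This contradiction proves the sufficiency in Theorem 1.2.

## 4. Removing a defect

In this and the next section we regard each port at a terminal as a separate terminal of degree one, labelled by a node of the frame $H$. A *placement* is a map $\pi$ from $V$ to the nodes of $H$ that sends each terminal to its label. Its length $c(\pi)$ is the sum of $d(\pi(x),\pi(y))$ over the edges $xy$.

An open trail is *straight* if its image is a shortest walk, and a closed trail is straight if its image is constant. A decomposition is straight if all its trails are. We assume that

(4.1) every network with labels in $H$ has a placement admitting a straight decomposition.

By Theorem 1.1, this holds when $\mathrm d^{H,\ell}$ is integral for some $\ell$. Under (4.1), weak duality shows that $\pi$ has minimum length if and only if it admits a straight decomposition. For such an *optimal* $\pi$, the straight decompositions are exactly the maximum ones, both for $d$ and for $\mathrm d^{H,\ell}$.

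Fix $\pi$. By subdividing edges, we may assume that adjacent nodes have equal or adjacent images. Let $h$ be a port at an inner node $y$ of an open trail. The *branch* at $h$ is the part of the trail that goes from $y$ through $h$ to a terminal. The *flat* $A(h)$ is obtained by transporting $\emptyset$ from that terminal to $\pi(y)$ along the image of the branch.

A decomposition is *almost straight* if one open trail has $\kappa=1$ and all other trails are straight. In this case a transition is *defective* if its two flats meet. By (2.5), they then meet in a single point, the *defect*, and both branches are straight. A defective transition exists: take the node at which the step counted by $\kappa$ begins.

**Lemma 4.1.** *Let (4.1) hold and let $\pi$ be optimal. Then each almost straight decomposition can be switched to a straight one through almost straight decompositions.*

The proof occupies the rest of this section. We again move a token, but now its defect is transported, and the token might revisit a node with a different defect. The main task is to exclude this.

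Take a counterexample with the fewest 4-nodes. Let $\mathcal R$ be the set of decompositions reachable from the given one through almost straight decompositions. Fix a straight $\mathcal D^*$, and denote its flats by $A^*(h)$. As in Section 3,

(4.2) no member of $\mathcal R$ is one switch away from a straight decomposition, or has the same pairing at a 4-node as a straight decomposition.

Suppose that a piece of a trail leaves a 4-node $x$ and returns to it with constant image. Then all three pairings at $x$ give the same walks in $H$, apart from repeated nodes and constant closed walks. By (4.2), this happens neither in $\mathcal R$ nor in $\mathcal D^*$. In these decompositions, therefore, 4-nodes lie only on open trails, and no straight piece of a trail meets a 4-node twice.

Now let a member of $\mathcal R$ have defect $p$ at a 4-node. The four branches at this node are straight and do not return to it. So its four flats do not depend on its pairing. By (2.5), the total $\kappa$ for a pairing equals its cost in the sense of Statement 2.2, with unit lengths. That statement and (4.2) give:

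(4.3) the ports can be named $K,L,M,N$ so that $p$ lies in $A(K),A(L),A(M)$ but not in $A(N)$, the pairing of $\mathcal D^*$ is $KL|MN$, and both $KM|LN$ and $LM|KN$ give members of $\mathcal R$ with defect $p$ at this node.

The names are unique up to exchanging $K$ and $L$.

**Statement 4.2.** *Let $G'$ be obtained by splitting a 4-node $u$ according to a pairing that occurs in $\mathcal R$. There are flats $Q(y)$ at $\pi(y)$, for the nodes $y$ of $G'$, such that the open trails of every member of $\mathcal R$ with this pairing at $u$ satisfy the following.*

(i) *If $A,B$ are the flats of a transition at $y$, then $A\cap B\subseteq Q(y)$ and*
$$\mathrm{rk}(A\cap Q(y))+\mathrm{rk}(B\cap Q(y))=\mathrm{rk}\,Q(y)+\mathrm{rk}(A\cap B).$$

(ii) *If a trail carries the flat $A$ at $y$ to the flat $\theta A$ at the next node $y'$, then $\theta A\cap Q(y')=\theta(A\cap Q(y))\cap Q(y')$.*

**Proof.** By (4.2), $G'$ has no straight decomposition. So $\pi$ is not optimal for $G'$. Hirai's criterion ([8]; see also [6, Section 2]) then gives a placement $q$ with $c(q)<c(\pi)$ of the following form. After possibly reversing the orientation of $H$, each $q(y)$ is $\pi(y)$, or the head of an edge leaving $\pi(y)$, or the sink of a 4-circuit with source $\pi(y)$. (The general criterion allows cubes of any dimension, but a frame contains no 3-cube.)

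Put $Q(y)=F_{\pi(y)}(q(y))$ and $\varphi_y(A)=\mathrm{rk}\,Q(y)-2\,\mathrm{rk}(A\cap Q(y))$. With $v=\pi(y)$, we claim that every node $a$ of $H$ satisfies
$$d(a,q(y))-d(a,v)=\varphi_y(F_v(a)).\tag{4.4}$$
This is clear unless $Q=Q(y)$ is a line. In that case the orientation prevents two points of $Q$ from having a common neighbour other than $v$ and $q(y)$. If $Q\subseteq F_v(a)$, the left side is $-2$ by (2.1). If exactly one point of $Q$ is in $F_v(a)$, it is $0$. If none is, it is $2$, since otherwise (2.1) would give a common neighbour of $v$ and $q(y)$ closer to $a$.

For an edge $yy'$, let $\delta(yy')$ be its length under $q$ minus its length under $\pi$, and let $w=\pi(y')$. For every flat $A$ at $v$,
$$\delta(yy')\ge\varphi_{y'}(\theta_{vw}A)-\varphi_y(A)-2[w\in A].\tag{4.5}$$
To see this, choose $a$ with $F_v(a)=A$ and $d(v,a)=\mathrm{rk}\,A$, and apply (4.4) to the inequality $d(q(y),q(y'))\ge d(a,q(y'))-d(a,q(y))$. If $w\notin A$, use (2.3). If $w\in A$, use $d(a,w)=d(a,v)-1$ and $F_w(a)\subseteq\theta_{vw}A$.

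Sum (4.5) along an open trail $P$ from both ends up to a transition at $y$ with flats $A,B$. By (2.5) and (2.2),
$$\delta(P)\ge\varphi_y(A)+\varphi_y(B)+2\,\mathrm{rk}(A\cap B)-2\kappa(P)\ge-2\kappa(P).$$
Closed trails have $\delta(P)\ge0$. All $\delta(P)$ are even, as $H$ is bipartite, and their sum is negative. Since the total $\kappa$ is 1, equality holds throughout. Equality in the last step gives (i).

Equality also holds in (4.5) for the flats carried by the trails, in both directions. Compare it with (4.5) for $A_0=A\cap Q(y)$. As $\varphi_y(A_0)=\varphi_y(A)$, we get $\varphi_{y'}(\theta A_0)\le\varphi_{y'}(\theta A)$. Together with $\theta A_0\subseteq\theta A$, this gives (ii). ∎

Consider a switch from $KM|LN$ to $LM|KN$ at a node $z\ne u$, as in (4.3). It can change only the flats of ports that lie on the four branches and face $z$. We claim that

(4.6) if a flat at $y$ loses a point of $Q(y)$, then its transition was defective before the switch.

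Call the intersection of a flat with $Q$ its *trace*. Apply (i) at $z$ to both pairings. The traces of $K$ and $L$ have the same rank and contain the defect, so they are equal. The trace of $N$ has rank one less than that of $M$, so it is contained in it.

By (ii), the traces facing $z$ on a branch depend monotonically on the trace of the port paired with this branch. Hence they stay the same on branches $M$ and $N$, can only grow on $L$, and can only shrink on $K$. At a transition that was not defective, (i) forbids the rank of the trace to drop. This proves (4.6).

A *token* sits on a defective transition. It may move along its trail to an adjacent defective transition. At a 4-node it may also make the switch in (4.3), passing to the new defective transition there.

Suppose that the token leaves a 4-node $x$ through $L$, with pairing $LM|KN$ and defect $p$. A later switch at $z\ne x$ is called *safe for $x$* in either of two cases:

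(a) there is a 4-node $u\ne x,z$ such that some member of $\mathcal R$ with the current pairing at $u$ has defect $p$ at $x$; we then say that $u$ *guards* $x$;

(b) the branch at $K$ reaches a terminal without meeting a 4-node.

**Statement 4.3.** *As long as the token has not returned to $x$ and all switches are safe for $x$, we have $p\in A(K)\cap A(M)$. If the token then returns, it does so through $L$ or $N$, with defect $p$.*

**Proof.** First note that while $p\in A(K)\cap A(M)$, any defect at $x$ equals $p$. Indeed, by (4.3), the pairing $KM|LN$ has the same defect, and its transition $KM$ has defect $p$.

We show by induction that $p\in A(K)\cap A(M)$, and that a defective transition at $x$ always faces the token with $L$ or $N$. Moves along edges preserve this. Consider a safe switch.

In case (a), apply Statement 4.2 to $u$; then $p\in Q(x)$ by (i). In case (b), $A(K)$ never changes, and we apply Statement 4.2 to $u=x$; then $p\in Q$ at the copy of $x$ with ports $L,M$. In both cases, by (4.6), $K$ or $M$ could lose $p$ only if it faced the token in a defective transition. The induction hypothesis excludes this.

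Finally, suppose that a transition at $x$ becomes defective and faces the token with $K$ or $M$. Its other flat is unchanged and was disjoint from a flat containing $p$. So the new defect differs from $p$, contrary to the first observation. ∎

We now let $\mathcal D^*$ steer the token. Direct each trail of $\mathcal D^*$ arbitrarily. For a transition $\{h,h'\}$ of $\mathcal D^*$ and a point $p$, call $h$ *permitted for $p$* if either $p\in A^*(h')$, or $p$ is in neither flat and the directed trail leaves through $h$. Exactly one of the two ports is permitted, and its flat in $\mathcal D^*$ does not contain $p$.

Let the token be at $y$ with defect $p$, let $h$ be a permitted port of its transition, and let $y'$ be the next node through $h$. If $\pi(y')=\pi(y)$, put $p'=p$. Otherwise $\pi(y')\in A^*(h)$, so $p\ne\pi(y')$. Since $p\in A(h)$, it is then adjacent to a point $p'\ne\pi(y)$ of the flat at $y'$ from which $A(h)$ is transported. In both cases $y'$ is not a terminal, and

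(4.7) transport along this edge takes every flat containing $p$ to one containing $p'$, and transport in the opposite direction takes every flat containing $p'$ to one containing $p$.

Hence the token can move to $y'$, where its defect is $p'$. Applying (4.7) to the flats of $\mathcal D^*$, we also see that

(4.8) the port paired in $\mathcal D^*$ with the port of arrival is permitted for $p'$.

At a 2-node the token simply goes on. At a 4-node, give the name $L$ to that one of $K,L$ which is permitted. The token establishes the pairing $LM|KN$, switching if necessary, and leaves through $L$. The same rules tell it how to start.

By (4.8), the token arrives at a 4-node through $K$ or $M$. In the first case it switches and continues along the same trail of $\mathcal D^*$. In the second case we say that it *turns*; then the permitted ports are $L$ and $N$. The token never reaches a terminal, so it turns infinitely often. The following statement therefore gives a contradiction and completes the proof of Lemma 4.1.

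**Statement 4.4.** *After turning at a node $y$, the token never visits $y$ again.*

**Proof.** If all switches between the turn and the next visit are safe for $y$, then by Statement 4.3 the token returns through $L$ or $N$ with its old defect $p$. By (4.8), $K$ or $M$ is then permitted for $p$, which is false. In particular, we are done in case (b). So let $u$ be the first 4-node on the branch at $K$.

Let $y'$ be the node of the next turn, and let $x_1,\dots,x_k$ be the 4-nodes passed in between. The nodes $u,y,x_1,\dots,x_k,y'$ follow one another on a trail of $\mathcal D^*$, so they are distinct. We claim that

(4.9) some member of $\mathcal R$ has defect $p$ at $y$ and has at $y'$ the pairing established by the turn at $y'$.

Imagine that the token, after establishing this pairing, goes back through port $M$ of $y'$, undoing the switches at $x_k,\dots,x_1$. During the forward and backward trips, $u$ guards $y$, and $y$ guards each $x_i$. So by Statement 4.3, each of $y,x_1,\dots,x_k$ keeps its old defect in its flat $A(M)$ until the token comes back to it.

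Consider the stretch between two consecutive 4-nodes of the route, with the token at the later one, ready to go back with its old defect. By (4.7), applied from each end of the stretch, all transitions on it are defective with their old defects. This includes the transition $LM$ at the earlier node. So the backward trip is possible, and it proves (4.9).

Return to the actual motion. Up to and including the turn at $y'$, the node $u$ guards $y$. After that, until one of $y,y'$ is visited again, $y'$ guards $y$ by (4.9), and $y$ guards $y'$. By the first paragraph, applied to $y$ and to $y'$, neither can be the first to be visited again. ∎

## 5. Bounded loss

Here we prove Theorem 1.3 for an integral metric $\mu=\mathrm d^{H,\ell}$. Put $\Delta=\|\mu\|$.

To *cut* at a 2-node $y$ is to replace it by two terminals labelled $\pi(y)$. We subdivide edges so that each 4-node and each terminal is adjacent only to 2-nodes with the same image. A decomposition *has at most $b$ breaks* if it becomes straight after cutting at at most $b$ nodes. An almost straight decomposition has one break. A trail with $j\ge1$ breaks has $\ell$-length at most $(j+1)\Delta\le2j\Delta$. So for optimal $\pi$,

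(5.1) a decomposition with at most $b$ breaks has value at least $\nu(G)-2b\Delta$.

**Lemma 5.1.** *Let $\pi$ be optimal. A decomposition with at most one break can be switched to a straight one through decompositions with at most two breaks.*

**Proof.** We use induction on the number of 4-nodes. Fix a straight $\mathcal D^*$; it remains straight after any cutting. Let the break be at $y$. If the trail through $y$ is closed, its image is constant and we are done.

Let $y'$ be a 2-node adjacent to $y$, and cut at $y'$ instead of $y$. One piece becomes shorter and the other gains one step, so the decomposition is straight or almost straight in the new cut network. By Lemma 4.1 we can make it straight there, with at most two breaks in $G$ at all times. In this way we move the break in one direction until it is next to a terminal or a 4-node $x$. In the former case the decomposition is straight.

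In the latter case, the pieces leading from $x$ to a terminal or back to $x$ are all straight. If one of them returns to $x$, it has constant image. Then for each pairing at $x$, one cut at a transition of $x$ makes all trails straight. We take the pairing of $\mathcal D^*$, split $x$ and apply induction.

Otherwise, let the current pairing be $12|34$, with flats $A_i$ such that $A_3\cap A_4=\emptyset$. If $\mathrm{rk}(A_1\cap A_2)\le1$, Lemma 4.1 finishes the proof. If not, $A_1=A_2$ is a line, and by (2.2) every pairing has total $\kappa$ at most 2. Take the pairing of $\mathcal D^*$ and split $x$. After cutting at the copy of $x$ whose trail has the larger $\kappa$, the decomposition is straight or almost straight. Apply Lemma 4.1 to the cut network, and then induction to the split network. ∎

Two breaks can be removed one after the other, applying Lemma 5.1 first to the network cut at one of them. With (5.1), this gives:

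(5.2) for optimal $\pi$, a decomposition with at most two breaks can be switched to a maximum one with all values at least $\nu(G)-6\Delta$.

**Lemma 5.2.** *Let $G'$ be obtained by splitting a 4-node $x$ of $G$ in any way. Each maximum decomposition of $G$ can be switched to a maximum decomposition of $G'$ with all values at least $\nu(G')-12\Delta$.*

**Proof.** Let $\pi,\pi'$ be optimal for $G,G'$. For a quadruple $\mathbf v$ of nodes of $H$, let $G_{\mathbf v}$ arise from $G$ by turning the four ports at $x$ into terminals with labels $\mathbf v$. At most two trails pass $x$, so $\nu(G_{\mathbf v})\ge\nu(G)-2\Delta$. At most four trails end at the new terminals, so a decomposition of $G_{\mathbf v}$ loses at most $4\Delta$ when the original pairing at $x$ is restored.

If all four labels are $\pi(x)$, the given decomposition is straight, hence maximum, in $G_{\mathbf v}$. Move one label at a time to an adjacent node of $H$, until the labels are the images of the two copies of $x$ under $\pi'$. After each move we restore maximality as follows.

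The move changes the $d$-value of every decomposition by at most 1. So the current decomposition is within 2 of the new maximum $d$-value. For an optimal placement, at most one trail is therefore not straight, and its $d$-length exceeds the distance between its ends by 2 (or equals 2, if it is closed). If it is open, exactly one of its steps decreases the distance from its first node, and we cut at both ends of this step. If it is closed, two cuts also suffice. Thus (5.2) applies. Read in $G$, all resulting decompositions have value at least
$$\nu(G_{\mathbf v})-6\Delta-4\Delta\ge\nu(G)-12\Delta\ge\nu(G')-12\Delta .$$

For the final labels, $\pi'$ is optimal in $G_{\mathbf v}$, because a straight decomposition of $G'$ remains straight there. So the current decomposition is straight for $\pi'$. Give $x$ the pairing of $G'$. The result has at most two breaks in $G'$, at the copies of $x$, and we apply (5.2) once more. ∎

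Now fix a maximum decomposition of $G$. Given $\mathcal D$, split the 4-nodes one by one according to $\mathcal D$, applying Lemma 5.2 each time. All the networks obtained have $\nu\ge\mathrm{val}(\mathcal D)$, and $\mathcal D$ is the only decomposition of the last one. So the fixed decomposition is connected to $\mathcal D$ with all values at least $\mathrm{val}(\mathcal D)-12\Delta$. The same holds for $\mathcal D'$, and switches are reversible. This proves Theorem 1.3 for weighted frames.

## 6. Reduction to frames

Let $\mu$ be rational. Equip its tight span with the $\ell_\infty$-distance, and identify $t\in T$ with $\mu(t,\cdot)$. The tight span has diameter $\|\mu\|$, and the distance from $\eta$ to $t$ is $\eta(t)$. Every extension of $\mu$ to a set $V$ dominates one induced by a map from $V$ to the tight span that fixes $T$ [5, 10].

An extension is *extreme* if it is a vertex of the polyhedron of vectors dominating extensions to $V$. It is then induced by such a map, and it is the unique optimal extension for some network on $V$. Let $\Pi$ be the set of all points of the tight span that occur in extreme extensions, and let $\widehat\mu$ be the metric on $\Pi$.

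The set $\Pi$ is finite if the tight span has dimension at most two [13]. It is also finite if $\mu$ is integral. To see this, scale $\mu$ to be integer-valued, and let $m$ be the unique optimal extension for some network. Repeat all edges a large even number of times. Then $m$ stays optimal when two edges $xt$ are added, where $x\in V$ and $t\in T$. Both optimal values are integers, so $2m(xt)$ is an integer. Thus $\Pi$ is a bounded set of half-integer vectors.

Assume that $\Pi$ is finite. For each $z\in\Pi-T$, choose a network $W_z$ whose unique optimal extension puts some node $x_z$ at $z$. Given a network $G$ with terminal set $\Pi$, we build a network $G^+$ with terminal set $T$. Add to $G$ all the $W_z$, with each edge repeated $\omega$ times for a large even $\omega$, and identify $z$ with $x_z$. If $z$ has odd degree, add one more edge from $z$ to $T$. Let $C$ be the total length of the added edges when each $W_z$ is in its optimal position.

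There are finitely many extreme extensions to the nodes of $G^+$. So for large $\omega$, an optimal one is optimal on each $W_z$. It maps all nodes into $\Pi$, whence $\tau^*(G^+)\ge C+\tau(G)$. On the other hand, combining any extension of $\widehat\mu$ with the optimal positions of the $W_z$ gives $\tau^*(G^+)\le C+\tau^*(G)$. Therefore $\widehat\mu$ is minimizable, and
$$\nu^*(G^+)=C+\nu^*(G).\tag{6.1}$$

A decomposition of $G^+$ induces one of $G$, and a switch induces at most one switch. By the triangle inequality in $\Pi$,

(6.2) a decomposition of $G^+$ that induces $\mathcal D$ has value at most $C+\mathrm{val}(\mathcal D)$.

If $\mu$ is integral, then (6.1) and (6.2) show that $\widehat\mu$ is integral. By Theorem 1.1, $\widehat\mu$ is the metric of a weighted frame, and $\|\widehat\mu\|=\|\mu\|$. So Theorem 1.3 follows from Section 5.

## 7. Lower bounds

**Proof of Theorem 1.4.** Take $\eta$ in the relative interior of a face of dimension at least three. This dimension is the number of bipartite components of the graph formed by the pairs $st$ with $\eta(s)+\eta(t)=\mu(st)$, loops included. By the minimality of $\eta$, this graph has no isolated nodes. Choose edges $aa',bb',cc'$ in three bipartite components.

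Define the *slack* of an $s$–$t$ trail to be $\eta(s)+\eta(t)-\mu(st)$. Among the six chosen terminals, it vanishes only for these three pairs, and otherwise it is at least some $\sigma>0$. In a fixed network, the value of a decomposition is a constant minus its total slack.

Take a cubic bipartite expander $\Gamma$ with $n$ nodes, in which each set $S$ of at most $n/2$ nodes has at least $\gamma|S|$ neighbours outside $S$; here $\gamma>0$ is fixed. Colour its edges properly with three colours, and assign to the colours the ordered pairs
$$(a',c),\qquad(b,a'),\qquad(b',c').$$
Join each node of $\Gamma$ to $a$. Subdivide each edge except one, $e_0$, by a node joined to the two terminals of its colour. Delete $e_0$, and join its left end to the first terminal of its colour and its right end to the second.

Call a node of $\Gamma$ *good* if its four branches reach terminals without meeting $\Gamma$ again, and both its trails have zero slack. Besides $a$, its branches then end either at $a',b,b'$ or at $c,a',c'$, i.e., at all first or at all second terminals. Call a good node *positive* if it is a left node with first terminals or a right node with second terminals. A good neighbour of a positive node is positive, and so is a good end of $e_0$.

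A node that is not good either has a trail of positive slack meeting no other node of $\Gamma$, or is adjacent to a subdividing node that pairs its two terminals. So $k$ such nodes force a total slack of at least $\sigma k/2$. There is a decomposition with all nodes positive, and it has zero slack. Hence in every maximum decomposition all nodes are good, and therefore positive.

Let $\mathcal D$ send each second terminal to the left and each first terminal to the right at the subdividing nodes, and make all nodes except the ends of $e_0$ good. It has bounded slack and no positive nodes. A switch changes the status of at most two nodes. So on the way to a maximum decomposition, the number of positive nodes lies at some moment between $n/4$ and $n/2$. At that moment at least $\gamma n/4$ nodes are not good, and the slack is at least $\sigma\gamma n/8$. The network has $O(n)$ edges, and the result follows. ∎

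**Proof of the necessity in Theorem 1.2.** First let $\mu=\mathrm d^{H,\ell}$, where no node lies on all 4-circuits of $H$. Say that pairs $st$ and $uv$ *cross* if $\mu(st)+\mu(uv)$ exceeds both $\mu(su)+\mu(tv)$ and $\mu(sv)+\mu(tu)$.

The two diagonals of a 4-circuit cross. For two 4-circuits, choose $s$ on the first and $t$ on the second with $d(s,t)$ maximum. Both neighbours of $s$ on its circuit are closer to $t$, so $st$ crosses the diagonal that they form; the same holds at $t$. The diagonals and these pairs $st$ thus form a family that is connected under crossing.

For each pair in the family, take a new path joining its terminals. Let the paths of each two crossing pairs share one 4-node. For each of these paths $P$, add a further path $P'$ whose pair crosses that of $P$. Let it share with $P$ three new 4-nodes, in the order $x,y,z$ on $P$ and $y,x,z$ on $P'$, with all other 4-nodes of $P$ lying between $x$ and $y$. This gives a network $G$ and a decomposition $\mathcal D_0$.

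Suppose that $\mathrm{val}(\mathcal D_0)=\nu^*(G)$. By Theorem 1.1, $\mathcal D_0$ is straight for some $\pi$. The two orders force $\pi(x)=\pi(y)$, so $\pi$ is constant on $P$ between $x$ and $y$. By connectivity, these constants are one node $o$, which lies on a shortest path between the ends of each diagonal. A node with this property for both diagonals of a 4-circuit belongs to the circuit, since $H$ is bipartite. This contradiction shows that $\mathrm{val}(\mathcal D_0)<\nu^*(G)$.

Let $kG$ and $k\mathcal D_0$ arise by repeating each edge and each path $k$ times. Consider a decomposition of $kG$ in which each trail follows a path of $\mathcal D_0$. A switch between trails following different paths decreases the value, because their pairs cross. A switch between trails following the same path either preserves this form or joins equal ends, which also decreases the value. Hence

(7.1) a sequence of switches from $k\mathcal D_0$ that never goes below the initial value never goes above it.

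For a suitable $k$ we have $\nu(kG)=k\nu^*(G)$. So $\mu$ is not loss-free.

Now let $\mu$ be any rational loss-free metric. By Theorem 1.4, its tight span has dimension at most two. So the metric $\widehat\mu$ of Section 6 is that of a weighted frame. Suppose that no node lies on all its 4-circuits, and construct $G$ and $\mathcal D_0$ for $\widehat\mu$. Let $G_0$ have one edge for each path of $\mathcal D_0$, joining its ends. Form $G^+$ and $G_0^+$ with the same large $\omega$, and hence the same $C$. Choose $k$ so that both $kG^+$ and $kG_0^+$ have $\nu=\nu^*$.

By (6.1), a maximum decomposition of $kG_0^+$ yields a decomposition of $kG^+$ that induces $k\mathcal D_0$ and has value $k(C+\mathrm{val}(\mathcal D_0))$. This is less than $\nu(kG^+)$. By (6.2), a sequence of switches from it that never decreases the value induces a sequence as in (7.1). By (7.1) and (6.2), it never increases the value either. This contradicts the assumption that $\mu$ is loss-free. ∎

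## 8. Concluding remarks and open questions

For rational metrics, question (1.2) is left open in one case: the tight span is two-dimensional, but $\mu$ is neither integral nor loss-free. Optimal multiflows then have bounded denominators [7], but this does not suffice for our proof. We use (4.1) to make maximum decompositions straight, and to obtain the flats $Q(y)$ in Statement 4.2. Is the loss bounded in this case too?

We have not tried to optimize the constant 12. By Theorem 1.2 it cannot be replaced by zero, and it would be interesting to know its least possible value.

Finally, both positive results steer the switches by a maximum decomposition that is assumed to be known. They show that a good sequence exists, but give no local rule for finding one. Does a random walk on decompositions, allowed to fall at most $12\|\mu\|$ below the best value seen so far, reach a maximum one in expected polynomial time for every fixed rational integral $\mu$?

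## References

[1] H.-J. Bandelt: Networks with Condorcet solutions, *European J. Oper. Res.*, **20** (1985), 314–326.

[2] H.-J. Bandelt: Hereditary modular graphs, *Combinatorica*, **8** (1988), 149–157.

[3] H.-J. Bandelt, V. Chepoi, and A. V. Karzanov: A characterization of minimizable metrics in the multifacility location problem, *European J. Combinatorics*, **21** (2000), 715–725.

[4] B. V. Cherkassky: A solution of a problem on multicommodity flows in a network, *Ekonomika i Matematicheskie Metody*, **13** (1977), 143–151, in Russian.

[5] A. W. M. Dress: Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups, *Advances in Mathematics*, **53** (1984), 321–402.

[6] M. Dvorak and V. Kolmogorov: Generalized minimum 0-extension problem and discrete convexity, *Math. Programming*, **209** (2025), 279–322.

[7] H. Hirai: The maximum multiflow problems with bounded fractionality, *Math. Oper. Res.*, **39** (2014), 60–104.

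[8] H. Hirai: Discrete convexity and polynomial solvability in minimum 0-extension problems, *Math. Programming*, **155** (2016), 1–55.

[9] H. Ilani, E. Korach, and M. Lomonosov: On extremal multiflows, *J. Combin. Theory Ser. B*, **79** (2000), 183–210.

[10] J. Isbell: Six theorems about injective metric spaces, *Comment. Math. Helv.*, **39** (1964), 65–76.

[11] T. Ito, Y. Iwamasa, N. Kakimura, Y. Kobayashi, S. Maezawa, Y. Nozaki, Y. Okamoto, and K. Ozeki: Rerouting planar curves and disjoint paths, arXiv:2210.11778.

[12] A. V. Karzanov: A combinatorial algorithm for the minimum $(2,r)$-metric problem and some generalizations, *Combinatorica*, **18** (1998), 549–568.

[13] A. V. Karzanov: Metrics with finite sets of primitive extensions, *Annals of Combinatorics*, **2** (1998), 211–241.

[14] A. V. Karzanov: Minimum 0-extensions of graph metrics, *European J. Combinatorics*, **19** (1998), 71–101.

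[15] A. V. Karzanov and M. V. Lomonosov: Systems of flows in undirected networks, in: *Mathematical Programming etc.* (Inst. for System Studies, Moscow, 1978, iss. 1), 59–66, in Russian.

[16] A. V. Karzanov and Y. Manoussakis: Minimum $(2,r)$-metrics and integer multiflows, *European J. Combinatorics*, **17** (1996), 223–232.

[17] A. Kotzig: Eulerian lines in finite 4-valent graphs and their transformations, in: *Theory of Graphs (Tihany, 1966)*, Academic Press, New York, 1968, 219–230.

[18] M. V. Lomonosov: Combinatorial approaches to multiflow problems, *Discrete Applied Math.*, **11** (1985), 1–94.

[19] L. Lovász: On some connectivity properties of Eulerian graphs, *Acta Math. Acad. Sci. Hungar.*, **28** (1976), 129–138.
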